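# Finite-Type Approximation of Nonatomic Aggregative Games without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacquot and Wan approximated the variational Wardrop equilibrium of a strongly monotone nonatomic aggregative game, within $O(\sqrt\varepsilon)$, by symmetric equilibria of finite-type games with $\varepsilon$-close data. They asked whether such a result holds without monotonicity. We prove that it does, at the same rate, for almost every value of a finite-dimensional perturbation of the costs, under a regularity condition in the aggregate variable. The estimate bounds the Hausdorff distance between the whole equilibrium sets. Outside a set of perturbations of prescribed measure, its constant is uniform over all games with given bounds on the data. Action sets and coupling constraints are general compact convex sets, and errors on types need only be small on average. Examples show that the exponent $1/2$ is optimal and that an exceptional set is unavoidable.

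## 1. Introduction

This paper compares the variational Wardrop equilibria (VWE) of a nonatomic aggregative game with the symmetric equilibria (SVWE) of games that have finitely many types. No monotonicity is assumed, so each of these games may have many equilibria.

**A motivating example.** A continuum of households divide their electricity demand between two periods. The supplier predicts the load from a model with a few classes of households. If each price increases with the corresponding load, the equilibrium load is unique.

With a volume rebate, however, the difference between the two prices may vanish at several loads. Where it touches zero without changing sign, an arbitrarily small modelling error can destroy an equilibrium. Where it nearly touches zero, such an error can create a false one. A small surcharge on one period should remove these accidents. We ask whether this works for general games, for how many surcharges, and with what accuracy.

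**Main results.** Let $\varepsilon$ be the total error made on action sets, marginal costs and the coupling constraint. The main theorem of Jacquot and Wan [1, Theorem 3.1] gives an error $O(\sqrt\varepsilon)$ on the aggregate for aggregatively strongly monotone games, and on the action profile for strongly monotone games. Their conclusion leaves the non-monotone case open.

Theorem 3.1 treats that case. We add a surcharge $p$ and a background load $q$ to the costs. For almost every $(p,q)$, every equilibrium aggregate of either game lies within $K\sqrt\varepsilon$ of an equilibrium aggregate of the other. The same rate holds for action profiles when each cost is strongly convex in the player's own action. Outside a set of measure $\eta$, which does not depend on the approximating game, $\log K$ is at most polynomial in $1/\eta$. The theorem covers all costs with bounded first and second derivatives in the aggregate. It also covers the public products games of [1] with arbitrary Lipschitz prices, for which $q$ is not needed.

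Theorem 3.2 concerns the unperturbed game. It shows that SVWE aggregates always approach the set of VWE aggregates. It also gives the strongly monotone bounds of [1] with average errors in place of worst-case errors, and without their span and interiority conditions on individual action sets. Both theorems use a constraint qualification on aggregates; some such condition is needed in [1] too (Remark 2.1).

Proposition 4.1 shows that the exponent $1/2$ is optimal, that $K$ must be exponential in a power of $1/\eta$, and that Theorem 3.1 fails for prices that are only Hölder continuous.

**Related work.** Jacquot, Wan, Beaude and Oudjane [2] obtain square-root bounds for the clustering of large finite games, again under strong monotonicity. Liu and Pfeiffer [3] prove stability with respect to an average distance between type distributions, for convex potential problems. Cont and Hu [4] obtain approximate Nash equilibria by grouping players, which controls incentives rather than the distance to exact equilibria. Dupont, Petit and Séguret [5] study non-potential games with a continuum of types, and prove convergence of a regularization under a monotonicity condition.

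The use of generic parameters goes back to Debreu [6], with nonsmooth versions by Rader [7] and Shannon [8]. For mean field games, generic stability is studied in [9, 10], and [11] gives error estimates near a solution assumed to be stable. Drusvyatskiy, Ioffe and Lewis [12] prove generic strong regularity for semi-algebraic problems, and observe that it can fail for general convex data. Our argument does not use strong regularity.

Several of our tools are classical. Lemma 3.1 adapts an argument of Robinson [13]. We parametrize equilibria through Minty's theorem [14], and Lemma 3.3 is an estimate of Brøndsted–Rockafellar type [15]. Lemma 3.5 follows the approach to Lipschitz maps of David [16] and Jones [17], and uses a case of Dorronsoro's inequality [18], which we reprove. The nested squares of Section 4 are inspired by Kaufman [19]. The main point here is to apply Minty's theorem to a value function of the price and the aggregate jointly. This turns the constrained infinite-dimensional problem into a Lipschitz equation in dimension at most $2T$, even when best replies are multivalued.

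**Structure.** Section 2 sets out the model. Section 3 states and proves the convergence theorems, and constructs approximating games. Section 4 gives the examples, and Section 5 concludes. Appendix A proves the lemma on Lipschitz maps.

**Notation.** The Euclidean norm is $|\cdot|$, closed balls are $B_r(z)$, and $B_r=B_r(0)$. Action profiles are written in bold, with $\int\mathbf x=\int_0^1x_\theta\,d\theta$. The norms of $L^1$ and $L^2$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. Hausdorff distances are $d_H$ in Euclidean space and $d_{H,2}$ in $L^2$. The Lebesgue measure of a set $N$ is $|N|$.

## 2. Coupling Constraints, Equilibria and Perturbed Costs

### 2.1. The games

Fix $R\ge1$, $L>0$ and a nonempty compact convex set $\mathcal M\subset B_R\subset\mathbb R^T$. Put $\mathcal B=B_{2R+1}$. A game $G$ consists of action sets $\mathcal X_\theta$ and costs $f_\theta(x,Y)$ for $\theta\in\Theta=[0,1]$, together with a constraint set $A\subset\mathbb R^T$. The original game and its approximations all satisfy the next two assumptions.

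**Assumption 1 (Sets).** The sets $\mathcal X_\theta\subset\mathcal M$ and $A$ are nonempty, compact and convex. The correspondence $\theta\mapsto\mathcal X_\theta$ has a measurable graph.

**Assumption 2 (Costs).** For $Y\in\mathcal B$, the function $f_\theta(\cdot,Y)$ is convex and differentiable near $\mathcal M$. Its gradient $\nabla_1f_\theta(x,Y)$ is measurable in $\theta$, continuous on $\mathcal M\times\mathcal B$, and bounded there by $L$.

Let $\mathbf X$ be the set of measurable profiles with $x_\theta\in\mathcal X_\theta$ almost everywhere. Define
$$\overline{\mathcal X}=\Big\{\int\mathbf x:\mathbf x\in\mathbf X\Big\},\qquad \mathbf X(A)=\Big\{\mathbf x\in\mathbf X:\int\mathbf x\in A\Big\}.$$
The sets $\mathbf X$ and $\mathbf X(A)$ are convex and weakly compact in $L^2$, and $\overline{\mathcal X}$ is convex and compact.

Terms independent of $x$ do not affect equilibria. We therefore fix $x^0\in\mathcal M$ and set, for profiles with values in $\mathcal M$,
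$$J(\mathbf x,Y)=\int_\Theta\big[f_\theta(x_\theta,Y)-f_\theta(x^0,Y)\big]\,d\theta .$$
The function $J(\cdot,Y)$ is convex and $L$-Lipschitz for $\|\cdot\|_1$, hence weakly lower semicontinuous in $L^2$. Uniform continuity of each $\nabla_1f_\theta$ and dominated convergence give
$$\sup_{\mathbf x}|J(\mathbf x,Y')-J(\mathbf x,Y)|\to0\quad\text{as }Y'\to Y.\tag{1}$$

### 2.2. Variational and symmetric equilibria

Write $\mathbf g_{\mathbf x}(\theta)=\nabla_1f_\theta(x_\theta,\int\mathbf x)$.

**Definition 2.1 (VWE, [1]).** A profile $\mathbf x\in\mathbf X(A)$ is a VWE if $\int\langle\mathbf g_{\mathbf x},\mathbf y-\mathbf x\rangle\ge0$ for all $\mathbf y\in\mathbf X(A)$. Equivalently, $\mathbf x$ minimizes $J(\cdot,\int\mathbf x)$ on $\mathbf X(A)$. We denote the set of VWE by $\mathcal E(G)$, and the set of their aggregates by $E(G)$.

Existence follows from the usual fixed-point argument on aggregates, as in [20].

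**Proposition 2.1 (Existence).** *If $\mathbf X(A)\ne\emptyset$, then $G$ has a VWE.*

*Proof.* Associate with $Y\in\overline{\mathcal X}\cap A$ the aggregates of the minimizers of $J(\cdot,Y)$ on $\mathbf X(A)$. These sets are nonempty and convex. The graph is closed by (1), weak compactness and weak lower semicontinuity. Kakutani's theorem applies. ∎

A game has *finite type* if $(\mathcal X_\theta,f_\theta)$ is constant on each cell of a finite measurable partition of $\Theta$. An SVWE is a VWE that is constant on each cell, and $\mathcal E_S(G)$ is the set of SVWE.

In such a game, averaging a profile over each cell preserves feasibility and the aggregate, and does not increase $J(\cdot,Y)$. Hence every element of $E(G)$ is the aggregate of an SVWE.

For the game to be approximated, put $W=\operatorname{span}(\overline{\mathcal X}-A)$.

**Assumption 3 (Constraint qualification).** There is $\rho>0$ such that $B_\rho\cap W\subset\overline{\mathcal X}-A$.

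This says that the relative interiors of $\overline{\mathcal X}$ and $A$ meet. The unconstrained case is covered by $A=B_{R+1}$ and $\rho=1$.

**Remark 2.1.** Assumption 3 is not listed in the version of [1] cited here, but a condition of this kind is needed there too. Take
$$\mathcal X_\theta=\{x\in[0,1]^3:x_2\ge x_1^4\},\qquad f_\theta=\tfrac12|x-(1,0,0)|^2,\qquad A=[-1,1]\times[-1,0]\times[-1,1].$$
This game is strongly monotone, and its equilibrium is $0$. Translating $A$ by $(0,D,0)$, with $D>0$ small, moves the equilibrium to $(D^{1/4},D,0)$. The error is not $O(\sqrt D)$.

### 2.3. Surcharges and background loads

The next assumption takes the place of monotonicity. It is imposed on the original game only.

**Assumption 4 (Regularity in the aggregate).** There are $\kappa>0$ and a linear subspace $V\subset\mathbb R^T$, with orthogonal projector $P$, such that, up to terms independent of $x$,
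$$f_\theta(x,Y)=\langle c(Y),x\rangle+h_\theta(x,PY)\quad\text{on }\mathcal M\times\mathcal B,$$
where:

i) $c:\mathcal B\to B_\kappa$ is $\kappa$-Lipschitz;

ii) $(\theta,x,w)\mapsto h_\theta(x,w)$ is bounded, and measurable in $\theta$;

iii) on $V\cap\mathcal B$, each $h_\theta(x,\cdot)$ is $\kappa$-Lipschitz and each $w\mapsto\frac\kappa2|w|^2-h_\theta(x,w)$ is convex.

Costs with uniformly bounded first and second derivatives in $Y$ satisfy this with $V=\mathbb R^T$ and $c=0$. Public products games, where $f_\theta(x,Y)=\langle c(Y),x\rangle-u_\theta(x)$, satisfy it with $V=\{0\}$ whenever $c$ is Lipschitz.

With $H(\mathbf x,w)=\int h_\theta(x_\theta,w)\,d\theta$, we have
$$J(\mathbf x,Y)=\Big\langle c(Y),\int\mathbf x\Big\rangle+H(\mathbf x,PY)+\text{a function of }Y.\tag{2}$$

**Definition 2.2 (Perturbed game).** Let $n=T+\dim V$, and let $\Omega$ be the unit ball of $\mathbb R^T\times V\cong\mathbb R^n$. For $\omega=(p,q)\in\Omega$, the game $G_\omega$ has the same action sets and constraint as $G$, and the costs
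$$(x,X)\mapsto f_\theta(x,X+q)+\langle p,x\rangle .$$
For any other game $G'$, we define $G'_\omega$ in the same way.

Definition 2.1 and Proposition 2.1 involve only aggregates in $\mathcal M$, so they apply to these games.

## 3. Approximating a Non-Monotone Game with Infinitely Many Types

### 3.1. Approximating games

Objects attached to a second game $G'$ carry a prime.

**Definition 3.1 (Errors and admissibility).** The error of $G'$ is $\varepsilon=\delta+d+D$, where
$$\delta=\int_\Theta d_H(\mathcal X_\theta,\mathcal X'_\theta)\,d\theta,\qquad d=\int_\Theta\max_{\mathcal M\times\mathcal B}|\nabla_1f_\theta-\nabla_1f'_\theta|\,d\theta,\qquad D=d_H(A,A').$$
The game $G'$ is *admissible* if $\overline{\mathcal X}'-A'\subset W$. An *approximating sequence* is a sequence $(G^\nu)$ of admissible finite-type games with $\varepsilon^\nu\to0$.

Admissibility is automatic when $W=\mathbb R^T$, for example when $A$ or $\overline{\mathcal X}$ has an interior point.

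**Remark 3.1.** In [1], the integrals above are replaced by suprema. Moreover, the spans of $\mathcal X_\theta$ and $A$ must be preserved, and each $\mathcal X_\theta$ must contain a ball of fixed radius in its span.

Those conditions imply admissibility. There are then finitely many spans, so the ball condition gives $\operatorname{span}\mathcal X_\theta\subset W$ almost everywhere. Hence $\overline{\mathcal X}$ and $A$ lie in $W$, and equality of spans gives the same for $\overline{\mathcal X}'$ and $A'$. Costs given only for $Y\in\mathcal M$, as in [1], fit Assumption 2 after projecting $Y$ onto $\mathcal M$.

### 3.2. Convergence of the equilibrium sets

**Theorem 3.1 (Convergence rate without monotonicity).** *Let $G$ satisfy Assumptions 1–4. There is a constant $C$, depending only on $T,R,L,\kappa,\rho$, with the following property. Let $0<\eta\le1$ and*
$$K=\exp\big(C\eta^{-n-3}\big).$$
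*There is a Borel set $N_\eta\subset\Omega$ with $|N_\eta|\le\eta$ such that, for every $\omega\in\Omega\setminus N_\eta$ and every admissible finite-type game $G'$ with $\varepsilon\le K^{-2}$:*

*i) the sets of equilibrium aggregates are nonempty and*
$$d_H\big(E(G'_\omega),E(G_\omega)\big)\le K\sqrt\varepsilon;$$

*ii) if every $f_\theta(\cdot,Y)$ is $\alpha$-strongly convex on $\mathcal M$, then*
$$d_{H,2}\big(\mathcal E_S(G'_\omega),\mathcal E(G_\omega)\big)\le K(1+\alpha^{-1/2})\sqrt\varepsilon .$$

*In particular, outside one null set of parameters $\omega$, these distances are $O(\sqrt{\varepsilon^\nu})$ along every approximating sequence.*

The second theorem needs neither a perturbation nor Assumption 4. As in [1], call $G$ *strongly monotone* with modulus $\alpha$ if
$$\int\langle\mathbf g_{\mathbf x}-\mathbf g_{\mathbf y},\mathbf x-\mathbf y\rangle\ge\alpha\|\mathbf x-\mathbf y\|_2^2$$
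for all profiles with values in $\mathcal M$. Call it *aggregatively strongly monotone* with modulus $\beta$ if this holds with $\beta|\int\mathbf x-\int\mathbf y|^2$ on the right.

**Theorem 3.2 (The unperturbed game).** *Let $G$ satisfy Assumptions 1–3, and put $K_A=1+4R/\rho$. Let $(G^\nu)$ be an approximating sequence with $\delta^\nu+D^\nu\le\rho/2$, and let $\hat{\mathbf x}^\nu\in\mathcal E_S(G^\nu)$.*

*i) The distance from $\int\hat{\mathbf x}^\nu$ to $E(G)$ tends to zero. If every $f_\theta(\cdot,Y)$ is strictly convex, so does the $L^2$ distance from $\hat{\mathbf x}^\nu$ to $\mathcal E(G)$.*

*ii) Let $\mathbf x^*\in\mathcal E(G)$. The quantity*
$$2LK_A(\delta^\nu+D^\nu)+2Rd^\nu$$
*bounds $\beta|\int\hat{\mathbf x}^\nu-\int\mathbf x^*|^2$ in the aggregatively strongly monotone case. It bounds $\alpha\|\hat{\mathbf x}^\nu-\mathbf x^*\|_2^2$ in the strongly monotone case.*

The proofs rest on five lemmas. In this subsection, $C$ denotes constants that depend only on $T,R,L,\kappa,\rho$.

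The first lemma moves feasible profiles from one game to the other. Call $\mathbf x\in\mathbf X(A)$ and $\mathbf x'\in\mathbf X'(A')$ *paired* if $\|\mathbf x-\mathbf x'\|_1\le K_A(\delta+D)$. Paired profiles satisfy
$$\Big|\int\mathbf x-\int\mathbf x'\Big|\le K_A\varepsilon,\qquad\|\mathbf x-\mathbf x'\|_2^2\le2RK_A\varepsilon.\tag{3}$$

**Lemma 3.1 (Transfer of profiles).** *Under Assumptions 1–3, let $G'$ be admissible with $\delta+D\le\rho/2$.*

*i) Every profile in $\mathbf X(A)$ or $\mathbf X'(A')$ is paired with a profile in the other set.*

*ii) Let $Y\in\mathcal B$, and let $\varphi$ be $m$-Lipschitz on $\mathcal M$. Suppose that $\mathbf x'$ minimizes $J'(\cdot,Y)+\varphi(\int\cdot)$ on $\mathbf X'(A')$. Then any $\mathbf x$ paired with $\mathbf x'$ minimizes $J(\cdot,Y)+\varphi(\int\cdot)$ on $\mathbf X(A)$ up to an error $2\big((L+m)K_A+2R\big)\varepsilon$.*

*Proof.* i) Put $\sigma=\delta+D$. Projecting each player's action onto her action set in the other game gives a measurable profile, at $L^1$ distance at most $\delta$. Hence $d_H(\overline{\mathcal X}-A,\overline{\mathcal X}'-A')\le\sigma$. Both sets are compact convex subsets of $W$. Their support functions are at least $\rho/2$ on unit vectors of $W$, so both contain $B_{\rho/2}\cap W$. The rest of the argument is symmetric in the two games.

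Take $\mathbf x\in\mathbf X(A)$. Let $\mathbf y\in\mathbf X'$ be its pointwise projection, and let $a$ be the projection of $\int\mathbf x$ onto $A'$. The vector $b=\int\mathbf y-a$ lies in $W$, and $|b|\le\sigma$. If $b=0$, take $\mathbf x'=\mathbf y$. Otherwise choose $\bar{\mathbf y}\in\mathbf X'$ and $\bar a\in A'$ with
$$\int\bar{\mathbf y}-\bar a=-\frac\rho2\frac b{|b|},\qquad\text{and put}\quad\lambda=\frac{|b|}{|b|+\rho/2}\le\frac{2\sigma}\rho .$$
The profile $\mathbf x'=(1-\lambda)\mathbf y+\lambda\bar{\mathbf y}$ has aggregate $(1-\lambda)a+\lambda\bar a\in A'$. Moreover $\|\mathbf x'-\mathbf x\|_1\le\delta+2R\lambda\le K_A\sigma$.

ii) On any profile, $|J-J'|\le2Rd$. The two objectives therefore differ by at most $((L+m)K_A+2R)\varepsilon$ on paired profiles. Apply this to $(\mathbf x,\mathbf x')$, and to an arbitrary competitor in $\mathbf X(A)$ together with a profile paired with it. ∎

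We now describe the equilibria of all the games $G_\omega$ by one Lipschitz map. Assumptions 1–4 hold in the next three lemmas.

For $\mathbf x\in\mathbf X(A)$ and $v=(\pi,w)\in\mathbb R^T\times(V\cap\mathcal B)$, set
$$\ell_{\mathbf x}(v)=\Big\langle\pi,\int\mathbf x\Big\rangle+\frac\kappa2|w|^2-H(\mathbf x,w).$$
By Assumption 4, each $\ell_{\mathbf x}$ is continuous and jointly convex in $(\pi,w)$. Define
$$\Psi(v)=\max_{\mathbf x\in\mathbf X(A)}\ell_{\mathbf x}(v)\quad\text{if }|w|\le R+1,\qquad\Psi(v)=+\infty\quad\text{otherwise}.$$
This is a proper closed convex function on $\mathbb R^T\times V$. By Minty's theorem [14], each $z=(z_1,z_2)\in\mathbb R^T\times V$ has a unique decomposition
$$z=v(z)+u(z),\qquad u(z)\in\partial\Psi(v(z)),$$
and the maps $v(\cdot)$ and $u(\cdot)$ are $1$-Lipschitz.

Write $v(z)=(\pi(z),w(z))$, and let $X(z)$ be the component of $u(z)$ in $\mathbb R^T$. Thus $z_1=\pi(z)+X(z)$. For $\mathbf x\in\mathbf X(A)$, put
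$$\Gamma_z(\mathbf x)=\Psi(v(z))-\ell_{\mathbf x}(v(z))\ge0,\qquad S_z(\mathbf x)=H(\mathbf x,w(z))+\tfrac12\Big|\int\mathbf x-z_1\Big|^2 .$$

**Lemma 3.2.** *For each $z$, there is $\mathbf x(z)\in\mathbf X(A)$ with $\int\mathbf x(z)=X(z)$ and $\Gamma_z(\mathbf x(z))=0$. Moreover,*
$$S_z(\mathbf x)-\min_{\mathbf X(A)}S_z=\Gamma_z(\mathbf x)+\tfrac12\Big|\int\mathbf x-X(z)\Big|^2.\tag{4}$$

*Proof.* Let $\overline H(X)$ be the minimum of $H(\cdot,w(z))$ over the profiles of $\mathbf X(A)$ with aggregate $X$, and $+\infty$ if there are none. This function is proper and convex. It is closed, and the minimum is attained, by weak compactness.

Its conjugate $\overline H^*$ differs from $\Psi(\cdot,w(z))$ by a constant, so $X(z)\in\partial\overline H^*(\pi(z))$. By Fenchel's equality, $X(z)$ maximizes $\langle\pi(z),\cdot\rangle-\overline H$. Take for $\mathbf x(z)$ a profile attaining $\overline H(X(z))$.

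Substituting $z_1=\pi(z)+X(z)$ shows that the two sides of (4) differ by a constant. Both have minimum zero, so they are equal. ∎

In particular $X(z)\in\mathcal M$. For $\xi\in\mathcal M$, define
$$Y(z,\xi)=w(z)+\xi-P\xi\in\mathcal B,$$
$$\Lambda(z,\xi)=\big(\xi-z_1-c(Y(z,\xi)),\;w(z)-P\xi\big),\qquad F(z)=\Lambda(z,X(z)).$$
The map $\Lambda$ is $(\kappa+2)$-Lipschitz in each argument. Hence $F:\mathbb R^n\to\mathbb R^n$ is $2(\kappa+2)$-Lipschitz.

Call $\mathbf x\in\mathbf X(A)$ an *$e$-equilibrium* of $G_\omega$ if it minimizes $J(\cdot,\int\mathbf x+q)+\langle p,\int\cdot\rangle$ on $\mathbf X(A)$ up to an error $e\ge0$. Such a profile gives an approximate solution of $F(z)=\omega$. Put $R_0=2R+2+\kappa(R+3)$.

**Lemma 3.3 (From approximate equilibria to approximate solutions).** *Let $\omega\in\Omega$, and let $\mathbf x$ be an $e$-equilibrium of $G_\omega$. There is $z\in B_{R_0}$ such that*
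$$\Big|X(z)-\int\mathbf x\Big|\le\sqrt e,\qquad|F(z)-\omega|\le2(\kappa+2)\sqrt e,$$
*and*
$$\Gamma_{z'}(\mathbf x)\le e+\tfrac14|z'-z|^2\quad\text{for all }z'.\tag{5}$$

*Proof.* Put $X=\int\mathbf x$, $w=PX+q$, $\pi=-p-c(X+q)$ and $v=(\pi,w)$. Then $|w|\le R+1$, and by (2) the hypothesis reads $\Psi(v)\le\ell_{\mathbf x}(v)+e$.

The point $v$ is interior to the domain of $\ell_{\mathbf x}$. So $\ell_{\mathbf x}$ has a subgradient $u=(X,Q)$ at $v$, with $|Q|\le\kappa(R+2)$. Set $z=v+u$, which lies in $B_{R_0}$. For any $z'$,
$$\Psi(v(z'))\le\Psi(v)+\langle u(z'),v(z')-v\rangle,\qquad\ell_{\mathbf x}(v(z'))\ge\ell_{\mathbf x}(v)+\langle u,v(z')-v\rangle .$$
Subtracting gives
$$0\le\Gamma_{z'}(\mathbf x)\le e+\langle u(z')-u,\;v(z')-v\rangle .$$
The two vectors in this inner product sum to $z'-z$, which proves (5).

For $z'=z$ they are opposite, so $|u(z)-u|=|v(z)-v|\le\sqrt e$. In particular $|X(z)-X|\le\sqrt e$ and $|w(z)-w|\le\sqrt e$. Finally,
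$$\omega=\big(X-z_1-c(w+X-PX),\;w-PX\big),$$
and $F(z)$ is the same expression with $(X(z),w(z))$ in place of $(X,w)$. ∎

In the other direction, solutions of a nearby equation give exact equilibria of an approximating game. Let $G'$ be admissible with $\varepsilon\le\rho/2$; the choice $G'=G$ is allowed. For $(z,\xi)\in B_{R_0+1}\times\mathcal M$, write $Y=Y(z,\xi)$ and consider
$$\min_{\mathbf x'\in\mathbf X'(A')}\;J'(\mathbf x',Y)+\varphi\Big(\int\mathbf x'\Big),\qquad\varphi(X)=\tfrac12|X-z_1|^2-\langle c(Y),X\rangle.\tag{6}$$

**Lemma 3.4 (From solutions to equilibria).**

*i) The minimizers of (6) share one aggregate $\Xi(z,\xi)$, and $\Xi$ is continuous. If $G'$ has finite type, some minimizer is constant on its cells.*

*ii) We have $|\Xi(z,\xi)-X(z)|\le C\sqrt\varepsilon$. If $\mathbf y\in\mathbf X(A)$ is paired with a minimizer, then $\Gamma_z(\mathbf y)\le C\varepsilon$.*

*iii) If $\Xi(z,\xi)=\xi$ and $\Lambda(z,\xi)=\omega\in\Omega$, then every minimizer is a VWE of $G'_\omega$.*

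*Proof.* i) A minimizer $\mathbf x'$ exists by Lemma 3.1.i) and weak compactness. By the first-order condition,
$$\mathbf x'\ \text{ minimizes }\ J'(\cdot,Y)+\Big\langle\nabla\varphi\Big(\int\mathbf x'\Big),\int\cdot\Big\rangle\ \text{ on }\mathbf X'(A').\tag{7}$$
The objective of (6) at any feasible $\mathbf y'$ therefore exceeds its minimum by at least $\frac12|\int\mathbf y'-\int\mathbf x'|^2$. This gives uniqueness of the aggregate. It also bounds the squared change in $\Xi$ by twice the uniform change in the objective, so continuity follows from (1). The last claim follows by averaging over cells.

ii) Since $PY=w(z)$, equation (2) shows that $J(\cdot,Y)+\varphi(\int\cdot)$ equals $S_z$ up to a constant. The function $\varphi$ is $C$-Lipschitz on $\mathcal M$. Lemma 3.1.ii) thus gives $S_z(\mathbf y)-\min S_z\le C\varepsilon$. Both claims follow from (4) and (3).

iii) The equality $\Lambda(z,\xi)=(p,q)$ means that $\nabla\varphi(\xi)=p$ and $Y=\xi+q$. Since $\int\mathbf x'=\xi$, condition (7) is the definition of a VWE of $G'_\omega$. ∎

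The last lemma is a quantitative form of Sard's theorem, proved in Appendix A. For most values $\omega$, it gives a well-conditioned linear approximation of $F$ around every approximate solution, at a scale comparable to the residual.

**Lemma 3.5 (Stable values of a Lipschitz map).** *Let $F:\mathbb R^n\to\mathbb R^n$ be $L_F$-Lipschitz, and let $R_0\ge1$. There is $C_0=C_0(n,L_F,R_0)\ge1$ such that the following holds. For $0<\tau\le1$, put $t=\tau^{-1}\exp(\tau^{-n-3})$. There is a Borel set $N$ with $|N|\le C_0\tau$ such that, whenever*
$$\omega\notin N,\qquad z\in B_{R_0},\qquad0<s\le1/t,\qquad|F(z)-\omega|\le s,$$
*there are $r\in[s/\tau,ts]$ and an invertible matrix $M$ with $\|M^{-1}\|\le1/(3\tau)$ and*
$$|F(z')-F(z)-M(z'-z)|\le\tau r\quad\text{for all }z'\in B_r(z).\tag{8}$$

*Proof of Theorem 3.1.* Apply Lemma 3.5 to $F$ with $\tau=\eta/C_0$, and put $N_\eta=N\cap\Omega$. This set does not depend on $G'$. Fix $\omega\in\Omega\setminus N_\eta$.

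We use $\varepsilon$ only as an upper bound for $\delta+d+D$, so we may suppose it positive. The choice of $K$ below will ensure $\varepsilon\le\min(1,\rho/2)$. Both equilibrium sets are then nonempty, by Lemma 3.1 and Proposition 2.1.

Let $(G^1,G^2)$ be either $(G,G')$ or $(G',G)$, and let $\mathbf x^1$ be a VWE of $G^1_\omega$. We construct a nearby VWE of $G^2_\omega$.

*Step 1: an approximate solution.* Let $\mathbf x\in\mathbf X(A)$ be paired with $\mathbf x^1$, with $\mathbf x=\mathbf x^1$ if $G^1=G$. By Lemma 3.1.ii), $\mathbf x$ minimizes $J(\cdot,\int\mathbf x^1+q)+\langle p,\int\cdot\rangle$ up to $C\varepsilon$.

By (2), each difference $J(\mathbf x,Y)-J(\mathbf y,Y)$ is $2\kappa(R+1)$-Lipschitz in $Y$. With (3), this shows that $\mathbf x$ is a $C\varepsilon$-equilibrium of $G_\omega$. Let $z$ be the point given by Lemma 3.3.

*Step 2: an exact solution.* Let $\Xi$ be the map of Lemma 3.4 for $G^2$, and put $\widetilde F(z',\xi)=\Lambda(z',\Xi(z',\xi))$. By Lemmas 3.3 and 3.4, there is a constant $C_1$ such that $s=C_1\sqrt\varepsilon$ satisfies
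$$|F(z)-\omega|\le s,\qquad|\widetilde F(z',\xi)-F(z')|\le s\quad\text{on }B_{R_0+1}\times\mathcal M .$$
The choice of $K$ will also ensure $ts\le1$. Take $r$ and $M$ from Lemma 3.5, so that $s\le\tau r$ and $r\le ts\le1$. On $B_r(z)\times\mathcal M$, consider the continuous map
$$(z',\xi)\longmapsto\Big(z'-M^{-1}\big(\widetilde F(z',\xi)-\omega\big),\ \Xi(z',\xi)\Big).$$
By (8), the distance from its first component to $z$ is at most
$$\|M^{-1}\|\,\big|\widetilde F(z',\xi)-\omega-M(z'-z)\big|\le\frac{s+\tau r+s}{3\tau}\le r .$$
So it maps $B_r(z)\times\mathcal M$ into itself. Brouwer's theorem gives a fixed point $(z',\xi)$, at which $\Xi(z',\xi)=\xi$ and $\Lambda(z',\xi)=\omega$.

Let $\mathbf x^2$ be a minimizer of (6) for $G^2$ at $(z',\xi)$, chosen constant on cells if $G^2=G'$. By Lemma 3.4.iii), it is a VWE of $G^2_\omega$ with aggregate $\xi$.

*Step 3: aggregates.* We have
$$\Big|\xi-\int\mathbf x^1\Big|\le|\xi-X(z')|+|X(z')-X(z)|+\Big|X(z)-\int\mathbf x\Big|+\Big|\int\mathbf x-\int\mathbf x^1\Big|.$$
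The second term is at most $r\le C_1t\sqrt\varepsilon$. The others are at most $C\sqrt\varepsilon$, by Lemma 3.4, Lemma 3.3 and (3). The sum is at most $Ct\sqrt\varepsilon$.

*Step 4: profiles.* Under the hypothesis of ii), $\Gamma_{z'}$ is $\alpha$-strongly convex on $\mathbf X(A)$. Hence
$$\Gamma_{z'}(\mathbf y)\ge\tfrac\alpha2\|\mathbf y-\mathbf x(z')\|_2^2\quad\text{for all }\mathbf y\in\mathbf X(A).$$
Let $\mathbf y$ be paired with $\mathbf x^2$, with $\mathbf y=\mathbf x^2$ if $G^2=G$. Lemma 3.4.ii) gives $\Gamma_{z'}(\mathbf y)\le C\varepsilon$, and (5) gives $\Gamma_{z'}(\mathbf x)\le C\varepsilon+r^2/4$. Thus $\|\mathbf x-\mathbf y\|_2\le Ct\sqrt{\varepsilon/\alpha}$. By (3),
$$\|\mathbf x^1-\mathbf x^2\|_2\le Ct(1+\alpha^{-1/2})\sqrt\varepsilon .$$

*Conclusion.* For a large enough constant $C_2$, any $K\ge C_2t$ dominates the factors $Ct$ above and makes $\varepsilon\le K^{-2}$ imply both smallness conditions. Since $\log(C_2t)\le C\eta^{-n-3}$, the stated $K$ is suitable. The two choices of $(G^1,G^2)$ give the two halves of each Hausdorff bound. The last assertion holds outside the null set $\bigcap_kN_{1/k}$. ∎

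*Proof of Theorem 3.2.* i) Pair $\hat{\mathbf x}^\nu$ with $\mathbf x^\nu\in\mathbf X(A)$. From any subsequence, extract a further one along which $\mathbf x^\nu$ converges weakly to some $\mathbf x^*\in\mathbf X(A)$. Then $\int\hat{\mathbf x}^\nu\to X^*=\int\mathbf x^*$. Lemma 3.1.ii) and (1) give
$$J(\mathbf x^\nu,X^*)\to\min_{\mathbf X(A)}J(\cdot,X^*).$$
By lower semicontinuity, $\mathbf x^*$ is a VWE. This proves the first claim.

The profile $(\mathbf x^\nu+\mathbf x^*)/2$ is feasible. Hence the nonnegative function
$$\theta\mapsto f_\theta(x^\nu_\theta,X^*)+f_\theta(x^*_\theta,X^*)-2f_\theta\big(\tfrac12(x^\nu_\theta+x^*_\theta),X^*\big)$$
has integral at most $J(\mathbf x^\nu,X^*)-J(\mathbf x^*,X^*)$, which tends to zero. Along a further subsequence, it tends to zero almost everywhere. Strict convexity and compactness of $\mathcal M$ then force $x^\nu_\theta\to x^*_\theta$ almost everywhere. Dominated convergence and (3) prove the second claim.

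ii) Drop the index $\nu$, and let $\mathbf g'$ be the gradient field of $G^\nu$ at $\hat{\mathbf x}$. Test the variational inequality of each equilibrium against a profile paired with the other equilibrium. This gives
$$\int\langle\mathbf g_{\mathbf x^*},\mathbf x^*-\hat{\mathbf x}\rangle\le LK_A(\delta+D),\qquad\int\langle\mathbf g',\hat{\mathbf x}-\mathbf x^*\rangle\le LK_A(\delta+D).$$
Also $\int\langle\mathbf g_{\hat{\mathbf x}}-\mathbf g',\hat{\mathbf x}-\mathbf x^*\rangle\le2Rd$. Add the three inequalities and apply monotonicity. ∎

### 3.3. Construction of approximating games

The constructions in [1] require piecewise continuous or finitely parametrized types. With average errors, measurability is enough.

**Proposition 3.1.** *Every game satisfying Assumptions 1–3 has an approximating sequence.*

*Proof.* The map $\theta\mapsto(\mathcal X_\theta,\nabla_1f_\theta)$ is measurable with values in a separable metric space, the distance being the sum of the Hausdorff and uniform distances. So $\Theta$ has a finite measurable partition in which types differ by at most $1/\nu$ within each cell, except for one cell of measure at most $1/\nu$. Null cells can be ignored.

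Keep $A^\nu=A$. Give each cell $\Theta_i$ the cost of one of its players, and the action set
$$\mathcal X_i^\nu=\Big\{|\Theta_i|^{-1}\int_{\Theta_i}x_\theta\,d\theta:\mathbf x\in\mathbf X\Big\}.$$
The support function of this set is the average over $\Theta_i$ of those of the sets $\mathcal X_\theta$. Hence $\overline{\mathcal X}^\nu=\overline{\mathcal X}$, so $G^\nu$ is admissible, and $\varepsilon^\nu\le2(1+R+L)/\nu$. ∎

## 4. Illustration on Games with Two Products

The limits of Theorem 3.1 already appear in public products games with identical players. Throughout this section, $T=2$, $\mathcal X_\theta=\mathcal M=B_2$, $A=B_3$ and $V=\{0\}$. Thus $\omega=p\in B_1$, and every approximating game is admissible.

**Proposition 4.1 (Sharpness).**

*i) There is a game satisfying Assumptions 1–4, with strongly convex costs, such that for every $p$ and every $\varepsilon\in(0,1)$, some one-type game with error $\varepsilon$ makes both distances in Theorem 3.1 equal to $2\sqrt\varepsilon$.*

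*ii) Suppose that $K(\eta)$ makes Theorem 3.1.i) true for all games of this section with $L=\kappa=1$. Then $K(\eta)\ge\exp(c_0\eta^{-1/2})$ for small $\eta$, where $c_0>0$ is an absolute constant.*

*iii) For each $\gamma\in(0,1)$, there are a game with $\gamma$-Hölder prices and an approximating sequence such that $d_H(E(G^\nu_p),E(G_p))>1/2$ for all $\nu$, on a set of $p$ of positive measure.*

*Proof.* i) Take $f(x,Y)=\frac12|x|^2+\langle a-Y,x\rangle$ with $|a|=2$. For any common action set, all players have the same unique best reply. The equilibria are therefore the constant profiles whose value minimizes $\langle a+p,\cdot\rangle$ on that set.

On $B_2$ there is one minimizer $X^*$. Cut from $B_2$ the cap of height $\varepsilon$ centered at $X^*$. The new game has error $\varepsilon$, and its equilibria fill the chord of the cut. The endpoints of this chord are at distance $2\sqrt\varepsilon$ from $X^*$.

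*A family of prices.* For ii) and iii), the costs are $\langle c(Y),x\rangle$. Every zero of $c+p$ in $B_2$ is then an equilibrium aggregate. If $c+p$ has no zero, all equilibrium aggregates lie on the circle $|X|=2$, whose distance to $[0,1]^2$ exceeds $1/2$.

Fix $\lambda\in(0,1)$, and call $[0,1]^2$ the square of generation $0$. Divide each square of generation $k-1$ into four quadrants, labelled by the elements of $\{0,1\}^2$. Shrink each quadrant about its center by the factor $\lambda$. This gives the squares $S$ of generation $k$, each with a label $a_S$. The *frame* between $S$ and the boundary of its quadrant has width $\frac{1-\lambda}2\lambda^{k-1}2^{-k}$.

Let $\chi_S$ equal $1$ on $S$ and $0$ outside the quadrant. On the frame, let it be affine in the sup-distance to the center. Put
$$c_k=2^{-k}\sum_{S\text{ of generation }k}\chi_S\,a_S,\qquad c^{(m)}=c_1+\dots+c_m .$$
Then
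$$|c_k|\le\sqrt2\,2^{-k},\qquad\operatorname{Lip}(c_k)\le\frac{2\sqrt2\,\lambda^{1-k}}{1-\lambda}.\tag{9}$$
The frames have disjoint interiors, and only one function $\chi_S$ varies on each. Consequently:

- $\operatorname{Lip}(c^{(m)})\le2\sqrt2\,\lambda^{1-m}/(1-\lambda)$;
- the image of $c^{(m)}$ is a finite union of segments, and so is a null set;
- on the squares of generation $m$, the map $c^{(m)}$ takes every value in $2^{-m}\{0,\dots,2^m-1\}^2$.

ii) Take $m\ge2$, $\lambda=1-1/m$ and $c=c^{(m)}/(8m)$. Since $\lambda^{1-m}<2.8$, the map $c$ is $1$-Lipschitz. Consider $p\in-[0,\frac1{8m}]^2$, a set of measure $1/(64m^2)$.

For almost every such $p$, the map $c+p$ has no zero. Yet some $Y_0\in[0,1]^2$ satisfies $|c(Y_0)+p|\le2^{-m}$. The game $G'$ with price $c-c(Y_0)-p$ has error $\varepsilon\le2^{-m}$, and $Y_0\in E(G'_p)$. Both prices are bounded by $1$, and the Hausdorff distance between the equilibrium sets exceeds $1/2$.

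If $\eta<1/(64m^2)$, some such $p$ lies outside $N_\eta$. Then either $\varepsilon>K^{-2}$ or $K\sqrt\varepsilon>1/2$. In both cases $K\ge2^{m/2-1}$. Choose $m=\lfloor1/(9\sqrt\eta)\rfloor$.

iii) Choose $\lambda$ with $\lambda^\gamma>2^{\gamma-1}$. By (9), the $\gamma$-Hölder seminorm of $c_k$ is $O\big((2^{\gamma-1}\lambda^{-\gamma})^k\big)$. So $c=\sum_kc_k$ is $\gamma$-Hölder. Its image on $[0,1]^2$ is compact and dense in $[0,1]^2$, hence equal to $[0,1]^2$.

Let $G^\nu$ have the price $c^{(\nu)}$, so that $\varepsilon^\nu\le\sqrt2\,2^{-\nu}$. For almost every $p\in-[0,\frac12]^2$, the map $c+p$ has a zero in $[0,1]^2$, while none of the maps $c^{(\nu)}+p$ has a zero. ∎

## 5. Conclusion

The square-root rate of finite-type approximation does not depend on monotonicity. For almost every perturbation of a game satisfying Assumptions 1–4, the approximating games find every equilibrium aggregate, and produce no false one, up to an error $O(\sqrt\varepsilon)$.

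Two questions are left open. For public products games with $T=2$, the best value of $\log K$ lies between the orders $\eta^{-1/2}$ and $\eta^{-5}$, and we do not know the exact power. For general costs, we do not know whether the surcharge alone suffices, as it does for public products.

## Appendix A. Stable Values of Lipschitz Maps

We prove Lemma 3.5. Here $C$ depends only on $n,L_F,R_0$.

We use Vitali's covering lemma in the following form. A family of balls with positive bounded radii has a countable disjoint subfamily such that each ball of the family meets a selected ball of at least half its radius.

For $z\in B_{R_0}$ and $0<r\le1$, call $(z,r)$ *flat* if (8) holds for some matrix $M$. Such a matrix has norm at most $L_F+1$. Call $(z,r)$ *degenerate* if (8) holds for some $M$ whose least singular value is below $3\tau$. For $0<s\le1/t$, call $(z,s)$ *rough* if no $(z,r)$ with $r\in[s/\tau,ts]$ is flat. Define
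$$N_1=\bigcup_{(z,r)\text{ degenerate}}B_{\tau r}(F(z)),\qquad N_2=\bigcup_{(z,s)\text{ rough}}B_s(F(z)).$$

Suppose that $\omega\notin N_1\cup N_2$ and $|F(z)-\omega|\le s\le1/t$. Then $(z,s)$ is not rough, so some $(z,r)$ with $r\in[s/\tau,ts]$ is flat. Since $s\le\tau r$, this pair is not degenerate, and the conclusion of the lemma holds. It remains to cover $N_1$ and $N_2$ by Borel sets of measure at most $C\tau$.

*Degenerate pairs.* Apply Vitali's lemma to the balls $B_{r/3}(z)$ with $(z,r)$ degenerate. Denote the selected pairs by $(z_j,r_j)$ and their matrices by $M_j$. Disjointness gives $\sum_jr_j^n\le C$.

For each degenerate $(z,r)$, some $j$ satisfies $r\le2r_j$ and $|z-z_j|\le r_j$. By (8),
$$B_{\tau r}(F(z))\subset F(z_j)+M_jB_{r_j}+B_{3\tau r_j}.$$
The set on the right lies in a box with one side at most $12\tau r_j$ and the others at most $2(L_F+4)r_j$. These boxes cover $N_1$ and have total measure at most $C\tau$.

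*Rough pairs.* Apply Vitali's lemma to the balls $B_s(z)$ with $(z,s)$ rough. Denote the selected balls by $B_{s_j}(z_j)$ and their union by $U$. The balls $B_{(3L_F+2)s_j}(F(z_j))$ cover $N_2$ and have total measure at most $C|U|$. So it suffices to prove $|U|\le C\tau$.

Multiply $F-F(0)$ by a cutoff to obtain a $C$-Lipschitz map $\Phi$ that is supported in $B_{R_0+2}$ and equals $F-F(0)$ on $B_{R_0+1}$. Let $M_r(y)$ be the convolution of $D\Phi$ with the centered Gaussian density of covariance $r^2I$. For $a\in B_2$, set
$$\phi_{y,r}(a)=\frac{\Phi(y+ra)-\Phi(y)}r-M_r(y)a .$$
As a function of $y$, this is obtained from $\Phi$ by the Fourier multiplier
$$r^{-1}\Big(e^{ir\langle\zeta,a\rangle}-1-ir\langle\zeta,a\rangle e^{-r^2|\zeta|^2/2}\Big),$$
whose modulus is at most $Cr^{-1}\min(1,r^2|\zeta|^2)$. Since $\int_0^\infty r^{-3}\min(1,r^4|\zeta|^4)\,dr=|\zeta|^2$, Plancherel's theorem gives
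$$\int_{\mathbb R^n}\int_0^\infty\int_{B_2}|\phi_{y,r}(a)|^2\,da\,\frac{dr}r\,dy\le C\int_{\mathbb R^n}|D\Phi|^2\le C.\tag{10}$$

Now let $y\in B_{s_j}(z_j)$ and $r\in[s_j/\tau,ts_j]$. Then $B_r(z_j)\subset B_{2r}(y)\cap B_{R_0+1}$. For $z'\in B_r(z_j)$,
$$F(z')-F(z_j)-M_r(y)(z'-z_j)=r\Big[\phi_{y,r}\Big(\frac{z'-y}r\Big)-\phi_{y,r}\Big(\frac{z_j-y}r\Big)\Big].$$
Since $(z_j,r)$ is not flat, $|\phi_{y,r}|$ exceeds $\tau/2$ somewhere in $B_2$. The map $\phi_{y,r}$ is $C$-Lipschitz, so $|\phi_{y,r}|\ge\tau/4$ on a subset of $B_2$ of measure at least $\tau^n/C$. The inner integral in (10) is therefore at least $\tau^{n+2}/C$.

Integrating over these $r$ and over $y\in U$ gives
$$|U|\,\tau^{n+2}\log(t\tau)\le C.$$
Since $\log(t\tau)=\tau^{-n-3}$, we obtain $|U|\le C\tau$. ∎
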